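# On the Stabilization of Strict Saddle Points by Delays in Distributed Asynchronous Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies whether staleness can turn a strict saddle point into an attractor. Wang, Shen and Zhao showed that a saddle stays exponentially unstable under every bounded schedule in which each gradient is computed from a single past iterate. We show that this fails when different communication links have different delays, even if the gradients are exact and the delays never change. For constant delays the answer depends on the parity of the Morse index. A saddle of odd index is always unstable. A typical saddle of fixed even index in dimension $d$ can be made exponentially stable once $\eta LT\gtrsim d^{-1/2}$, where $\eta$ is the learning rate, $L$ the smoothness constant and $T$ the delay bound. This order is optimal. When $\eta LT$ is a small constant, the index may be of order $d/\log d$. Periodic delays remove the parity restriction. In both cases perturbed asynchronous SGD stays near the saddle for $e^{\Omega(1/\eta)}$ iterations.

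**Keywords:** asynchronous algorithms, strict saddle points, Morse index, delayed feedback, random matrices

## 1. Introduction

Asynchronous algorithms save waiting time by letting processors compute with outdated parameters. Their first order convergence on non-convex problems is well understood (Bertsekas and Tsitsiklis, 1989; Lian et al., 2015). A small gradient does not rule out a saddle point, however. The results that do rule it out, by random initialization (Lee et al., 2016) or by perturbation (Ge et al., 2015; Jin et al., 2017), rest on the instability of the linearized iteration.

Wang et al. (2019) established this instability for asynchronous stochastic gradient descent (ASGD). Along a direction of curvature $-\lambda$, their fundamental solution eventually grows by a factor of at least $1+\eta\lambda e^{-(T+1)\eta\lambda}$ per step. Here $\eta$ denotes their learning rate times their batch size. Thus a large delay slows the escape but never stops it.

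Their workers read the whole parameter vector at once, so the linearization splits into scalar equations. If the parameters are spread over machines, each machine sees each coordinate with its own lag, and the splitting is lost. This suggests two questions.

1) Can delays alone make a strict saddle point stable?

2) If so, which saddle points, and how long must the delays be?

### 1.1 Our Contribution

We answer the first question affirmatively. For typical Hessians of any fixed index, we answer the second up to a constant factor.

- We identify three conditions under which instability survives: constant delays with odd index, constant reciprocal delays, and $\eta LT\lesssim d^{-1/2}$.
- For a broad class of random Hessians we prove a converse. Above the scale $d^{-1/2}$, constant delays stabilize saddles of even index, and periodic delays stabilize saddles of either parity. No lower bound on the eigenvalue moduli is needed.
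- We show that perturbation does not repair the failure. The delays are fixed before the run and do not depend on the iterates, the samples or the noise.

### 1.2 Related Works

The closest work is Wang et al. (2019). Bornstein et al. (2022) prove escape for a perturbed asynchronous coordinate method with bounded delays. Muşat and Boumal (2026) give a general avoidance theorem for time-dependent iterations, with instability as a hypothesis. Hofbauer and So (2000) characterize the linear systems that remain stable under all off-diagonal delays. We know of no earlier result in which delays fixed in advance make a strict saddle attract gradient descent.

Stabilization by delay is familiar in control theory (Pyragas, 1992) and for coupled oscillators (Reddy et al., 1998). Our parity obstruction is the *odd number limitation* of Ushio (1996) and Nakajima (1997), with the same determinant argument. Converse results for freely chosen feedback gains appear in Kokame et al. (2001) and Yamamoto et al. (2001). Periodic gains are known to evade the limitation (Schuster and Stemmler, 1997). In our problem no gain can be chosen: every coefficient is an entry of the symmetric Hessian, and only its timing is free.

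We use the view of asynchrony as momentum (Mitliagkas et al., 2016), with a matrix in place of the momentum parameter. The symmetrization over the nuclear norm ball in Lemma 7 is borrowed from matrix completion (Davenport et al., 2014).

### 1.3 Structure of This Paper

Section 2 states the results and Section 3 lists the tools. Section 4 proves the theorems. Section 5 gives a six-dimensional example, Section 6 discusses the scope, and Section 7 concludes. The longer proofs are in the appendices.

## 2. Main Results

We minimize $f:\mathbb R^d\to\mathbb R$ in the partially asynchronous model of Bertsekas and Tsitsiklis (1989), with node $i$ owning coordinate $i$.

**Algorithm 1: Perturbed ASGD with link delays**

**Input:** initial point $x_0$, learning rate $\eta$, delays $\tau_{ij}(t)\in\{0,\dots,T\}$. Set $x_t=x_0$ for $t<0$.

**At node $i$ and time $t$:** form the local copy $\hat x^i_t$ whose $j$th coordinate is $x_{t-\tau_{ij}(t),\,j}$, and set
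$$x_{t+1,i}=x_{t,i}-\eta\big(\partial_i f(\hat x_t^i)+\zeta_{t,i}\big).$$

The vector $\zeta_t$ collects the sampling noise and the perturbation. Reads are *consistent* when $\tau_{ij}(t)$ does not depend on $i,j$.

**Assumption 1** The function $f$ is $\rho$-Hessian Lipschitz and $\nabla f(0)=0$. The Hessian $H=\nabla^2f(0)$ is nonsingular, satisfies $\|H\|\le L$, and has $k\ge1$ negative eigenvalues.

We call $k$ the index, and write $\gamma$ for the least modulus of an eigenvalue of $H$.

**Assumption 2** Given the past, $\zeta_t$ has mean zero and $P(\|\zeta_t\|\ge u)\le2e^{-u^2/(2\sigma^2)}$ for all $u>0$.

The noiseless linearization at the saddle is
$$x_{t+1}=x_t-\eta\sum_{s=0}^TA_s(t)x_{t-s},\qquad A_s(t)_{ij}=H_{ij}\mathbf 1\{\tau_{ij}(t)=s\}.\tag{1}$$
The delays *stabilize* the saddle if every solution of (1) decays exponentially. The saddle is *exponentially unstable* if some solution grows exponentially. Let $H^\circ$ denote $H$ with its diagonal set to zero.

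**Theorem 1** *The saddle is exponentially unstable in each of the following cases.*

*(a) The delays are constant and $k$ is odd.*

*(b) The delays are constant, and there are real numbers $u_i$ with $\tau_{ij}-\tau_{ji}=u_i-u_j$ whenever $H_{ij}\ne0$.*

*(c) The delays are arbitrary and $\eta T(\|H^\circ\|_F+L)+\eta L/2<1$.*

Case (b) includes every diagonal $H$, so a converse needs some coupling between coordinates. We use the following model.

**Assumption 3** $H=H_0+\nu W$ with $\nu>0$. Here $W$ is a GOE matrix with off-diagonal variance $1/d$. The symmetric matrix $H_0$ is independent of $W$, has an orthogonally invariant law, and satisfies $\|H_0\|\le L-3\nu$.

The spectrum of $H_0$ is arbitrary. A multiple of the identity gives the usual model for the Hessian of a random landscape (Bray and Dean, 2007). Our main result is the following.

**Theorem 2** *There are absolute constants $c,C>0$ such that, under Assumption 3 and for every $N\ge2$, the following holds with probability at least $1-C/N$. Whenever*
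$$1\le k\le\frac{cN}{\log N},\qquad T\ge2,\qquad \frac1\nu\sqrt{\frac Nd}\le\eta T\le\frac cL,\tag{2}$$
*the saddle is stabilized by constant delays if $k$ is even, and by periodic delays if $k$ is odd.*

*These delays have $\tau_{ii}=0$. For a constant $A$ depending only on $d$ and $L/\gamma$, every solution of (1) started at time $s$ satisfies*
$$\|x_t\|\le Ae^{-c\eta\gamma(t-s)}\max_{s-T\le u\le s}\|x_u\|\qquad(t\ge s).\tag{3}$$

**Corollary 3** *Run Algorithm 1 with these delays under Assumptions 1 and 2. There are $R_0,c_1>0$, depending only on $d,L,\gamma,\rho$, such that for $R\le R_0$, $\|x_0\|\le c_1R$ and every $t_1\ge1$,*
$$P\Big(\max_{t\le t_1}\|x_t\|>R\Big)\le2d\,t_1\exp\Big(-\frac{c_1R^2}{\eta\sigma^2}\Big).$$

**Remark 2.1** Fix $k$ and $\nu/L$, and let $d$ be large. Theorem 1(c) excludes stabilization when $T\ge1$ and $\eta LT\le1/(3\sqrt d)$. Theorem 2 provides it, with probability at least $0.99$, at a constant multiple of this value. The threshold is therefore $\eta LT\asymp d^{-1/2}$. At $\eta LT=c$ one may take $N\asymp d$, which allows an index of order $d/\log d$.

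**Remark 2.2** The saddle need not be flat. Give $H_0$ exactly $k$ eigenvalues $-4\nu$ and $d-k$ eigenvalues $4\nu$, and put $L=7\nu$. With high probability $H$ has index $k$ and $\gamma\ge L/7$. The event in Theorem 2 does not depend on $\eta$ or $T$. We can therefore fix $f$ and $\sigma$ and let $\eta\to0$ with $\eta T$ in the range (2). The trapping time is then $e^{\Omega(1/\eta)}$.

## 3. Preliminaries

We use two published inequalities.

**Lemma 4** (Bandeira and van Handel, 2016, with standard symmetrization) *If a $d\times d$ matrix $X$ has independent centered entries with $|X_{ij}|\le b_{ij}$, then*
$$\mathbb E\|X\|\le C\Big(\max_i\big(\textstyle\sum_jb_{ij}^2\big)^{1/2}+\max_j\big(\sum_ib_{ij}^2\big)^{1/2}+\sqrt{\log d}\,\max_{i,j}b_{ij}\Big).$$

**Lemma 5** (Contraction principle; Ledoux and Talagrand, 1991, Section 4.2) *Let $\epsilon_e$ be independent random signs, let $\psi_e$ be $\lambda_e$-Lipschitz with $\psi_e(0)=0$, and let $\mathcal Y$ be a bounded set of vectors. Then*
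$$\mathbb E\sup_{Y\in\mathcal Y}\sum_e\epsilon_e\psi_e(Y_e)\le\mathbb E\sup_{Y\in\mathcal Y}\sum_e\epsilon_e\lambda_eY_e.$$

The following facts are standard (Davidson and Szarek, 2001; Vershynin, 2018).

- A $\lambda$-Lipschitz function of a standard Gaussian vector exceeds its mean by $u$ with probability at most $e^{-u^2/(2\lambda^2)}$.
- A standard Gaussian $d\times d$ matrix has expected norm at most $2\sqrt d$. Also, $P(\|W\|>3)\le2e^{-d/4}$.
- If $o$ is uniform on the unit sphere of $\mathbb R^d$ and $\Pi$ is an orthogonal projector of rank $r$, then
$$(\mathbb E\|\Pi o\|^q)^{1/q}\le C\sqrt{(r+q)/d}\qquad(q\ge2).\tag{4}$$

## 4. Proof of the Main Theorems

### 4.1 Notation

The letter $C$ denotes absolute constants that may change from line to line. We write $X\circ Y$ for the entrywise product and $\|\cdot\|_*$ for the nuclear norm. Let $S=\operatorname{sign}(H)$ and $|H|=SH$, both in the spectral sense.

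Put $v_t=(x_{t+1}-x_t)/\eta$. Since $\sum_sA_s=H$ and $x_{t-s}=x_t-\eta\sum_{r=1}^sv_{t-r}$, equation (1) is equivalent to
$$v_t=-Hx_t+\sum_{r=1}^TK_r(t)v_{t-r},\qquad K_r(t)=\eta\sum_{s\ge r}A_s(t).\tag{5}$$
We call $(K_r)$ the kernel. For link delays, $(K_r)_{ij}=\eta H_{ij}\mathbf 1\{\tau_{ij}\ge r\}$.

A *frame* is a pair $(P,J)$, where $P$ is an orthogonal projector, $J^\top=-J$ and $J^2=-P$. Such a $J$ exists exactly when $P$ has even rank. It acts on the range of $P$ as multiplication by the imaginary unit. Define
$$U=\tfrac14(3P+\sqrt3J),\qquad Q=(I-U)^{-2}=I-3P+2\sqrt3J.$$
The last identity is $(\frac12e^{-i\pi/3})^{-2}=-2+2\sqrt3\,i$. We have $\|U\|\le\sqrt3/2$ and $\|Q\|\le4$.

Let $m=\lfloor T/2\rfloor$, and let $\varphi$ be the uniform distribution on $\{1,\dots,m\}$. The *target kernel* of the frame is
$$K_r^*=2\varphi_rU-(\varphi*\varphi)_rU^2.\tag{6}$$
It vanishes for $r>T$ and satisfies $(I-\sum_rK_r^*)Q=I$.

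### 4.2 Sketch of the Proof

Equation (5) is gradient descent with matrix momentum. The kernel (6) consists of two stable momentum filters in series, each turning the range of $P$ by $60^\circ$. The velocity therefore settles near $-QHx_t$. If $P$ projects onto the negative eigenspace, the outward motion is turned by $120^\circ$ and becomes an inward spiral.

The difficulty is that each $K_r$ must be obtained from $\eta H$ by deleting entries. Deletion can raise the operator norm by a factor of order $\sqrt d$. We show that it can also approximate a prescribed matrix with small entries, even one that depends on $H$.

### 4.3 When Instability Survives

**Proof of Theorem 1:** For constant delays put
$$M(z)=(z-1)I+\eta\sum_sA_sz^{-s}.$$
If $M(z)w=0$ with $z>1$ and $w\ne0$, then $x_t=z^tw$ solves (1).

(a) We have $\det M(1)=\eta^d\det H<0$, while $\det M(z)\to+\infty$ as $z\to\infty$. So the determinant vanishes at some $z>1$.

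(b) For $z\ge1$, conjugation by $\operatorname{diag}(z^{u_i/2})$ turns $M(z)$ into the symmetric matrix with entries
$$(z-1)\delta_{ij}+\eta H_{ij}z^{-(\tau_{ij}+\tau_{ji})/2}.$$
Its least eigenvalue is negative at $z=1$ and positive for large $z$, so it vanishes in between.

(c) We use the usual energy for delayed descent. We have $\|K_r(t)\|\le\kappa_0:=\eta(\|H^\circ\|_F+L)$. Choose $\kappa>\kappa_0$ with $\kappa T+\eta L/2<1$, and put
$$E_t=\tfrac12x_t^\top Hx_t+\frac{\eta\kappa}2\sum_{r=1}^T(T-r+1)\|v_{t-r}\|^2.$$
Substituting $Hx_t$ from (5) and using $2ab\le a^2+b^2$ gives
$$E_{t+1}-E_t\le-\eta\Big(1-\kappa T-\frac{\eta L}2\Big)\|v_t\|^2-\frac{\eta(\kappa-\kappa_0)}2\sum_{r=1}^T\|v_{t-r}\|^2.$$
By (5) and the invertibility of $H$, the right side is at most $-b\|x_t\|^2$ for some $b>0$.

Start from a constant history with $x_0^\top Hx_0<0$. Since $-E_t\le L\|x_t\|^2/2$, we get $-E_{t+1}\ge(1+2b/L)(-E_t)>0$. Hence $\|x_t\|$ grows exponentially. ∎

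### 4.4 Stabilization Lemma

The target kernel tolerates errors, and several frames can be used in turn.

**Lemma 6** *There are absolute constants $n\in\mathbb N$ and $\varepsilon_0>0$ with the following property. Let $T\ge2$ and $\eta LT\le\varepsilon_0$. Take $p\le8$ frames whose matrices $Q$ have an average $\bar Q$ satisfying*
$$\langle Sg,\bar Qg\rangle\ge\|g\|^2/4\quad\text{for all }g.\tag{7}$$
*For each frame take a kernel with $\sum_r\|K_r-K_r^*\|\le\varepsilon_0$. Use these kernels cyclically, each for $nT$ steps. Then all solutions of (5) decay exponentially. If the kernels come from link delays, (3) holds.*

The proof is in Appendix A. It uses a Razumikhin estimate on the velocity.

### 4.5 Building the Kernel from Delays

The first step replaces a matrix with small entries by a reweighting of $H$. Put $\mu=\nu\sqrt{2/(\pi d)}$.

**Lemma 7** *Under Assumption 3, the following holds with probability at least $1-e^{-d/2}$. For every matrix $Z$ with zero diagonal and $|Z_{ij}|\le\mu$, there is $B\in[-1,1]^{d\times d}$ with $\|H^\circ\circ B-Z\|\le8\nu$.*

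The second step shows that the matrices of a random frame are close to matrices with small entries.

**Lemma 8** *For every $\varepsilon>0$ there are $c_\varepsilon,C_\varepsilon>0$ with the following property. Let $2\le N\le d$ and $1\le r\le c_\varepsilon N/\log N$. Let $Z=OZ_0O^\top$, where $O$ is Haar orthogonal and $Z_0$ is fixed, with $\|Z_0\|\le1$ and rank at most $r$. With probability at least $1-C_\varepsilon/N$, there is a matrix $Z^\flat$ with zero diagonal such that*
$$|Z^\flat_{ij}|\le\frac{\sqrt N}{61d},\qquad\|Z-Z^\flat\|\le\varepsilon.$$

Both lemmas are proved in Appendix B. The last step turns weights into delays.

**Lemma 9** *Let $T\ge2$ and $\theta=\eta T/48$. Suppose that $\|H\|\le L$ and $\max_{i\ne j}|H_{ij}|\le L/\sqrt{\log d}$. Let $(P,J)$ be a frame, and let $B,B'\in[-1,1]^{d\times d}$ satisfy*
$$\|\theta H^\circ\circ B-P\|\le\varepsilon,\qquad\|\theta H^\circ\circ B'-J\|\le\varepsilon.$$
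*Then there are constant delays with $\tau_{ii}=0$ and $\sum_r\|K_r-K_r^*\|\le6\varepsilon+C\eta LT$.*

**Proof** Write $K_r^*=a_rP+b_rJ$. By (6), both $\sum_r|a_r|$ and $\sum_r|b_r|$ are at most $\sqrt3+3/4<3$.

For $1\le s\le T$ put $a'_s=a_s-a_{s+1}$ and $b'_s=b_s-b_{s+1}$. On $s\ge1$, the sequences $\varphi$ and $\varphi*\varphi$ have total variation at most $1/m$ and $2/m$. So both $\sum_s|a'_s|$ and $\sum_s|b'_s|$ are at most $4/m\le12/T$. The numbers $w_s=(\theta/\eta)(|a'_s|+|b'_s|)$ therefore sum to at most $1/2$.

Draw the delays $\tau_{ij}$, $i\ne j$, independently with
$$P(\tau_{ij}=s)=w_s+\frac\theta\eta(a'_sB_{ij}+b'_sB'_{ij})\in[0,2w_s]\qquad(1\le s\le T),$$
and put the remaining mass at $0$. Summing over $s\ge r$ gives
$$\mathbb EK_r=\eta\Big(\sum_{s\ge r}w_s\Big)H^\circ+a_r\theta H^\circ\circ B+b_r\theta H^\circ\circ B'.$$
Since $\|H^\circ\|\le2L$, we have $\sum_r\|\mathbb EK_r-K_r^*\|\le\eta LT+6\varepsilon$.

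The entries of $K_r-\mathbb EK_r$ are independent, centered and bounded by $\eta|H^\circ_{ij}|$. The rows and columns of $H$ have norm at most $L$, so Lemma 4 gives $\mathbb E\sum_r\|K_r-\mathbb EK_r\|\le C\eta LT$. Some realization of the delays satisfies this bound. ∎

### 4.6 Proof of the Main Theorem

**Proof of Theorem 2:** We may assume $N\le c^2d$, since otherwise (2) cannot hold. For small $c$, condition (2) then forces $d-k\ge4$. With probability at least $1-2e^{-d/4}$, the matrix $H$ is nonsingular and $\|H\|\le L$.

The law of $H$ is orthogonally invariant. We can therefore write $H=ODO^\top$, where $D$ lists the eigenvalues in increasing order and $O$ is Haar and independent of $D$. Let $P_-$ be the projector onto the negative eigenspace. Every frame below is built by pairing columns of $O$ according to a rule that depends only on $k$.

*Even $k$.* Take the single frame $(P_-,J)$. Then $SQ=I+P_--2\sqrt3J$, so (7) holds.

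*Odd $k$.* Let $e_1,\dots,e_4$ be columns $k+1,\dots,k+4$ of $O$. Put $P_a=P_-+e_ae_a^\top$, and take the eight frames $(P_a,\pm J_a)$. Then
$$\bar Q=I-3P_--\tfrac34\sum_{a=1}^4e_ae_a^\top.$$
The matrix $S\bar Q$ is symmetric with eigenvalues in $\{2,\frac14,1\}$, so (7) holds again.

Condition on $D$. Apply Lemma 8, with $r=k+1$ and $\varepsilon=\varepsilon_0/12$, to each matrix $Z$ of these frames. The total failure probability is at most $C/N$.

Next apply (10) of Appendix B to $H/L$, with $r=d$ and $q=8$. Markov's inequality and a union bound give $\max_{i\ne j}|H_{ij}|\le L/\sqrt{\log d}$ except with probability $C/d$. Intersect these events with that of Lemma 7. The intersection has probability at least $1-C/N$ and does not involve $\eta$ or $T$.

Now let $\eta,T$ satisfy (2). Then $\theta\mu\ge\sqrt N/(61d)$, so Lemma 7 applies to $Z^\flat/\theta$. It gives $B\in[-1,1]^{d\times d}$ with
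$$\|\theta H^\circ\circ B-Z\|\le\varepsilon_0/12+8\theta\nu\le\varepsilon_0/12+\eta LT.$$
For each frame, Lemma 9 then gives constant delays with kernel error at most $\varepsilon_0/2+C\eta LT$. This is at most $\varepsilon_0$ for small $c$, and Lemma 6 applies. For even $k$ only one frame is used, so the delays are constant. ∎

**Proof of Corollary 3:** Let $\Phi(t,s)$ be the solution of (1) that equals $I$ at time $s$ and $0$ earlier. It is deterministic, and $\|\Phi(t,s)\|\le Ae^{-c\eta\gamma(t-s)}$ by (3). Let $x^{\rm lin}$ solve (1) from the initial history. Variation of constants gives
$$x_t=x_t^{\rm lin}-\eta\sum_{s<t}\Phi(t,s+1)(\zeta_s+\omega_s),\qquad\omega_{s,i}=\partial_if(\hat x^i_s)-(H\hat x_s^i)_i.$$

Take $c_1\le1/(3A)$, so that $\|x_t^{\rm lin}\|\le R/3$. Before the first exit from the ball of radius $R$, we have $\|\omega_s\|\le\rho d^{3/2}R^2$. These terms contribute at most $CA\rho d^{3/2}R^2/\gamma$, which is at most $R/3$ for small $R_0$.

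An exit at time $t$ therefore requires the noise sum to have norm above $R/3$. Each coordinate of that sum is a sum of conditionally sub-Gaussian martingale differences, with total variance proxy at most $CA^2\eta\sigma^2/\gamma$. A union bound over the coordinates and over $t\le t_1$ finishes the proof. ∎

## 5. A Numerical Example

When $\eta LT$ is allowed to be large, stabilization occurs in small dimension and can be checked by hand. Let $d=6$ and $\eta=1$, and let $H$ be the circulant matrix with first row
$$\big(0.4887-\delta,\ -\tfrac14,\ \tfrac14,\ -0.0113,\ \tfrac14,\ -\tfrac14\big).$$
Its eigenvalues are $-\delta$ (twice), $0.4774-\delta$ (three times) and $1.5-\delta$. For small $\delta>0$ the index is two. With indices modulo 6, set $\tau_{i,i+1}=1$ and $\tau_{i,i+3}=100$, and set all other delays to zero.

Let $\omega=e^{i\pi/3}$. Fourier mode $l$ has the characteristic equation
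$$z=u_l+\tfrac14\omega^lz^{-1}+0.0113(-1)^lz^{-100},\qquad u_l=0.5113+\delta+\tfrac14\omega^{-l}-\tfrac12\cos\tfrac{2\pi l}3.$$
For $l=0,2,3,4$ and small $\delta$ we have $|u_l|\le0.68$. The triangle inequality then excludes roots with $|z|\ge1$.

Mode 5 is conjugate to mode 1, whose equation is
$$(z-1)F(z)=\delta,\qquad F(z)=1+\tfrac14\omega z^{-1}-0.0113\sum_{r=1}^{100}z^{-r}.$$
The function $F$ has no zero with $|z|\ge1$:

- If $|1-z^{-1}|\le0.05$, its first two terms together have modulus at least $\sqrt{21}/4-0.0125>1.13$. The last term has modulus at most $1.13$.
- Otherwise the first two have modulus at least $3/4$, and the last at most $0.0113\cdot40<3/4$.

At $\delta=0$, the only root of mode 1 outside the open unit disc is thus the simple root $1$. It moves to $1+\delta/F(1)+O(\delta^2)$, and $\operatorname{Re}F(1)=-0.005<0$. The saddle is therefore stabilized for all small $\delta>0$.

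## 6. Discussion

Theorem 1(b) suggests a safeguard for constant delays. Pad the faster direction of each link until $\tau_{ij}=\tau_{ji}$. This leaves $T$ unchanged and restores instability at every learning rate. The same case covers $\tau_{ij}=a_i+b_j$, as in a sharded server with fixed read and write lags. Stabilization requires a cycle of links whose total delay depends on the direction of travel.

Parity also decides the question for consistent reads, if the computing time may depend on both the point and the sample. (See Dahan et al., 2026, for first order results on data-dependent delays.) Let the stochastic gradient be $\nabla f(x)+\xi$, where $\xi$ is centered with nonsingular covariance. Suppose that it is applied $s$ steps late with probability $\pi_s(x,\xi)$, where $\pi_s$ has a bounded continuous derivative in $x$. The mean dynamics are
$$x_{t+1}=x_t-\eta\sum_{s=0}^TF_s(x_{t-s}),\qquad F_s(x)=\mathbb E\big[\pi_s(x,\xi)(\nabla f(x)+\xi)\big].$$

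**Proposition 10** *Let Assumption 1 hold, with $T\ge2$ and $\eta LT\le\varepsilon_0$. Some such law $\pi$ stabilizes the linearized mean dynamics if and only if $k$ is even.*

**Proof** The matrices $A_s=DF_s(0)$ sum to $H$, so the proof of Theorem 1(a) gives necessity.

For sufficiency, truncate and center $\xi$ to obtain a bounded centered vector $\psi(\xi)$ with $\Sigma=\mathbb E\,\xi\psi(\xi)^\top$ invertible. Take
$$\pi_s(x,\xi)=\frac1{T+1}+\langle D_s\chi(x),\psi(\xi)\rangle,\qquad\sum_sD_s=0.$$
Here $\chi$ is smooth and compactly supported, equals $x$ near $0$, and is small enough that $\pi_s\ge0$. Then $A_s=H/(T+1)+\Sigma D_s$, so every family with sum $H$ can be realized. Choose the family whose kernel is the target kernel of $(P_-,J)$, and apply Lemma 6. ∎

The results have three limits. The stabilizing delays are chosen for the given Hessian, and we make no claim about delays drawn independently of it. Theorem 1 asserts linear instability and gives no escape time. Finally, the threshold has the optimal order for fixed $k$, but we have not determined its dependence on $k$.

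## 7. Conclusion

A bound on the delays does not by itself preserve the instability of strict saddle points. With link delays, instability is guaranteed up to $\eta LT\asymp d^{-1/2}$. Beyond that scale, constant delays can stabilize a typical saddle of fixed index exactly when the index is even, and periodic delays can do so for either parity. Second order guarantees in this range must use the structure of the delays as well as their size.

## Appendix A. Proof of Lemma 6

**Step 1: a Razumikhin estimate.** Let $a,b\ge0$. Suppose that $0\le w_t\le a$ for $-m\le t<0$, and
$$0\le w_t\le\tfrac{\sqrt3}2\max_{1\le r\le m}w_{t-r}+a\,(0.9)^{t/T}+b\qquad(t\ge0).$$
Then $w_t\le30\big(a\,(0.9)^{t/T}+b\big)$. This follows by induction, since $30\cdot\frac{\sqrt3}{2\cdot0.9}+1<30$.

Now let $y_t=\sum_rK_r^*y_{t-r}+u_t$ for $t\ge0$. Assume $\|u_t\|\le b$, and $\|y_t\|\le a$ for $-T\le t<0$. For $t\ge-m$ put $z_t=y_t-U\sum_r\varphi_ry_{t-r}$. By (6),
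$$z_t=U\sum_r\varphi_rz_{t-r}+u_t\qquad(t\ge0).$$
Applying the estimate first to $\|z_t\|$ and then to $\|y_t\|$ gives
$$\|y_t\|\le C_0\big(a\,(0.9)^{t/T}+b\big),\qquad C_0=1800.\tag{8}$$

**Step 2: one period.** Let $\delta\in(0,\frac12]$ be an absolute constant, fixed in Step 3. Choose $n\ge1/\delta$ with $C_0(0.9)^{n-1}\le\delta$. The constant $\varepsilon_0$ is chosen after $n$.

Consider one period $[0,\ell)$, where $\ell=pnT$, and put
$$g=Hx_0,\quad G=\|g\|,\quad h_t=\max_{1\le r\le T}\|v_{t-r}\|,\quad\bar v=\max_{-T\le t<\ell}\|v_t\|.$$
On each block of $nT$ steps, (5) reads
$$v_t=-g+\sum_rK_r^*v_{t-r}+u_t,\qquad\|u_t\|\le(\eta L\ell+\varepsilon_0)\bar v\le b:=(8n+1)\varepsilon_0\bar v.$$
On the block starting at $t'$, apply (8) to $y_t=v_t+Qg$, with the matrix $Q$ of that block. This gives
$$\|v_t+Qg\|\le C_0\big((h_{t'}+4G)(0.9)^{(t-t')/T}+b\big).\tag{9}$$

In particular $h_{t'+nT}\le4G+\delta(h_{t'}+4G)+C_0b$. By induction, $h_{t'}\le h_0+12G+2C_0b$ at every block boundary. Then (9) gives $\bar v\le C(G+h_0+b)$. Choose $\varepsilon_0$ small enough to absorb the last term and to ensure
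$$\bar v\le C(G+h_0),\qquad b\le\delta(G+h_0),\qquad\eta L\ell\le\delta.$$

Sum (9) over the period, using $\sum_{j\ge0}(0.9)^{j/T}\le10T$ and $1/n\le\delta$. Together with the bound on $h_{t'+nT}$, this yields
$$x_\ell-x_0=-\eta\ell(\bar Qg+e),\qquad\|e\|\le C\delta(G+h_0),\qquad h_\ell\le4G+C\delta(G+h_0).$$
None of the constants $C$ depends on $\delta$ or $n$.

**Step 3: a Lyapunov function.** Put $V_t=\frac12x_t^\top|H|x_t+\eta\ell h_t^2/200$. Since $|H|x_0=Sg$, condition (7) gives
$$\frac{V_\ell-V_0}{\eta\ell}\le-\frac{G^2}4+G\|e\|+\frac{\eta L\ell}2(4G+\|e\|)^2+\frac{h_\ell^2-h_0^2}{200}.$$
By Step 2, the right side is at most
$$-\Big(\frac14-\frac{16}{200}\Big)G^2-\frac{h_0^2}{200}+C\delta(G^2+h_0^2).$$
Fix $\delta$ so that this is at most $-(G^2+h_0^2)/400$. We have $G^2\ge\gamma\,x_0^\top|H|x_0$ and $\eta\gamma\ell\le1$, so $G^2+h_0^2\ge\gamma V_0$. Therefore
$$V_\ell\le(1-\eta\gamma\ell/400)V_0.$$
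Within the period, $\|x_t\|\le\|x_0\|+\eta\ell\bar v\le C\sqrt{V_0/\gamma}$. The same bounds hold in every period, which proves exponential decay.

**Step 4: the constant in (3).** For link delays, (1) gives $\|v_t\|\le dL\max_{t-T\le u\le t}\|x_u\|$. Normalize the history at time $s$ to have maximum norm one. Let $t_0$ be the first multiple of $\ell$ with $t_0\ge s+T$.

Since $t_0-s\le2\ell$ and $\eta L\ell\le1$, we have $\|x_u\|\le e^{2d}$ up to time $t_0$, and $h_{t_0}\le dLe^{2d}$. Thus $V_{t_0}\le Ld^2e^{4d}$. Step 3, applied from $t_0$ onward, gives (3). ∎

## Appendix B. Proofs of the Lemmas in Section 4.5

**Proof of Lemma 7:** Condition on $H_0$. The entries $H_{ij}$, $i<j$, are then independent. By symmetry and convexity, $\mathbb E|H_{ij}|\ge\mathbb E|\nu W_{ij}|=\mu$.

Duality of the operator and nuclear norms, together with the minimax theorem, gives
$$\min_B\|Z-H^\circ\circ B\|=\max_{\|Y\|_*\le1}\Big(\langle Y,Z\rangle-\sum_{i\ne j}|H_{ij}||Y_{ij}|\Big)\le2\Xi,$$
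where
$$\Xi=\max_{\|Y\|_*\le1}\sum_{i<j}\big(\mathbb E|H_{ij}|-|H_{ij}|\big)|Y_{ij}|.$$
The factor 2 accounts for the lower triangle, by transposing $Y$. The variable $\Xi$ does not depend on $Z$.

Let $H'=H_0+\nu W'$, where $W'$ is an independent copy of $W$. The map $y\mapsto(|H'_{ij}|-|H_{ij}|)|y|$ is $\nu|W'_{ij}-W_{ij}|$-Lipschitz. Symmetrization and Lemma 5 give
$$\mathbb E\,\Xi\le\nu\,\mathbb E\max_{\|Y\|_*\le1}\sum_{i<j}\epsilon_{ij}|W'_{ij}-W_{ij}|Y_{ij}=\nu\,\mathbb E\|\Gamma\|.$$
Here $\Gamma$ is strictly upper triangular with independent $N(0,2/d)$ entries. By Jensen's inequality, filling in the other entries independently can only increase the expected norm. Hence $\mathbb E\,\Xi\le2\sqrt2\,\nu$.

Since $\|Y\|_F\le1$, the variable $\Xi$ is a $(\nu/\sqrt d)$-Lipschitz function of the standard Gaussians $\sqrt d\,W_{ij}$, $i<j$. So $\Xi\le4\nu$ with probability at least $1-e^{-d/2}$. ∎

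**Proof of Lemma 8:** Let $o_i$ be the rows of $O$, so that $Z_{ij}=\langle Z_0^\top o_i,o_j\rangle$. For $j\ne i$, the vector $o_j$ is uniform on the unit sphere of $o_i^\perp$ given $o_i$. Two applications of (4) give
$$(\mathbb E|Z_{ij}|^q)^{1/q}\le\frac{C\sqrt{q(r+q)}}d\qquad(i\ne j,\ q\ge2).\tag{10}$$
This bound holds for every rank $r\le d$.

Put $a=\sqrt N/(61d)$. Obtain $Z^\flat$ from $Z$ by deleting the diagonal and all entries of modulus above $a$.

When $c_\varepsilon$ is small, the hypothesis forces $N$ to be large. With $q=\lceil\log N\rceil$, the right side of (10) is then at most $e^{-2}a$. Consequently
$$\mathbb E\|Z^\circ-Z^\flat\|_F^2\le d^2a^{2-q}\,\mathbb E|Z_{12}|^q\le d^2a^2e^{-2q}\le1/N.$$
Thus $\|Z^\circ-Z^\flat\|\le\varepsilon/2$ except with probability $4/(\varepsilon^2N)$.

For the diagonal, use $|Z_{ii}|\le\|Z_0^\top o_i\|$ and (4) with $q=\lceil\log d\rceil$. For small $c_\varepsilon$,
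$$P(|Z_{ii}|>\varepsilon/2)\le\Big(\frac C\varepsilon\sqrt{\frac{r+q}d}\Big)^q\le d^{-2}.$$
The diagonal part therefore has norm at most $\varepsilon/2$ except with probability $1/d\le1/N$. ∎
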